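# A Tauberian criterion for strong converse inequalities for linear combinations of iterated generalized Bernstein functions

Claude

*Autonomous unpublished manuscript*

We study linear combinations $L_n$ of products of the generalized Bernstein operators of a smooth, nondegenerate family of lattice distributions. The Bernstein, Szász and Baskakov operators and their Kantorovich variants are included. For a combination of order $r$ we prove that the error at the single index $n$ controls all later errors, up to a term $O(n^{-r-1/2}\|f\|)$, if and only if an explicit exponential sum has no positive zero. The same condition is equivalent to a pointwise converse inequality. The operators $L_n$ need not be positive. As a consequence we obtain the strong converse inequality of type A for iterated Boolean sums of Bernstein polynomials of every order. We also find the exact order of the maximal mean square error of the associated density estimator, for each bounded, continuous, nonconstant density which is positive at the end point $0$.

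## 0. Introduction and summary

Let $\{p_{j1}(x)\}$ be a distribution with mean $x$ on the integers of an interval $J$, and let $\{p_{jn}(x)\}$ be its $n$-th convolution power. The generalized Bernstein functions

$$B_nf(x)=\sum_j f(j/n)\,p_{jn}(x) \tag{0.1}$$

approximate a smooth function only with order $1/n$. There are two classical ways of reaching the order $n^{-r}$. Butzer [2] used

$$L_{r,n}=\sum_{i=1}^r a_iB_{d_in},\qquad \sum_i a_i=1,\quad \sum_i a_id_i^{-k}=0\quad(0<k<r), \tag{0.2}$$

with distinct $d_i\in\mathbf N$. Micchelli [16] and Felbecker [9] used the iterated Boolean sums

$$D_{r,n}=I-(I-B_n)^r. \tag{0.3}$$

Gawronski and Stadtmüller [10] computed $\lim n^r(D_{r,n}f-f)$ for general lattice distributions and smooth $f$, and applied the result to density estimation. We ask for the size of the error for an arbitrary continuous $f$ and a given $n$.

For the Bernstein polynomials themselves the answer is the theorem of Totik [20] and of Knoop and Zhou [14],

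$$\|B_nf-f\|\asymp\omega_\varphi^2(f,n^{-1/2}), \tag{0.4}$$

where $\omega^k_\varphi$ is the Ditzian–Totik modulus (see [1] for constants). A lower estimate which involves one index $n$ is called a strong converse inequality of type A. One which involves two indices is of type B [5]. For the Boolean sums of Bernstein polynomials with $r\ge2$, the known converse inequalities involve a range of indices (Gonska and Zhou [11], Ding and Cao [3]) or two indices (Draganov [7], [8]). For lower estimates for combinations of the kind (0.2) see Xie [21]. Ditzian [4, Section 8] asked for an easily verified condition under which type B implies type A.

We consider all operators

$$L_n=\sum_i a_i\,B_{d_{i1}n}B_{d_{i2}n}\cdots B_{d_{il_i}n}, \tag{0.5}$$

where the sum is finite and $a_i\in\mathbf R$, $d_{ij},l_i\in\mathbf N$ do not depend on $n$. The *symbol* of $L_n$ is

$$\Phi(u)=1-\sum_i a_ie^{-t_iu},\qquad t_i=\sum_j 1/d_{ij}.$$

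We say that $L_n$ has *order* $r\ge1$ if $\Phi^{(r)}(0)\ne0$ and $\|L_ng-g\|=O(n^{-r})$ for all smooth $g$ with compact support. Both (0.2) and (0.3) have order $r$.

Throughout, the lattice family satisfies conditions (A1)–(A3) of Section 1. They hold for the Szász and Baskakov operators, and for every $C^\infty$ family on a compact interval whose variance is positive in the interior. Our results concern three topics.

(i) *A criterion* (Section 2). Let $L_n$ have order $r$. Then

$$\sup_{k\ge n}\|L_kf-f\|\le C\big(\|L_nf-f\|+n^{-r-1/2}\|f\|\big)$$

holds for all $f$ and $n$ if and only if $\Phi$ has no positive zero. This is also equivalent to a pointwise inequality, which bounds the differences of $f$ of high order at $x$ by the error near $x$. With two suitable indices both inequalities always hold (Theorem 3). Up to the small additive term, this answers Ditzian's question for the operators (0.5) of order $r$. Both (0.2) and (0.3) satisfy the criterion.

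(ii) *The exact order of approximation* (Section 3). We characterize the operators of order $r$ whose error is equivalent to a modulus of smoothness, up to $n^{-r}\|f\|$ (Theorem 4). The Boolean sums always have this property. For (0.1) on a compact interval, in particular for the Bernstein polynomials, we obtain

$$\|(I-B_n)^rf\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}E_1(f) \tag{0.6}$$

for every $r$, uniformly in $n\ge1$ and $f\in C(J)$ (Theorem 5). Here $E_1(f)$ is the distance from $f$ to the linear functions.

(iii) *Density estimation* (Section 4). We determine the order of the maximal mean square error of the iterated estimator of [10], for every bounded, continuous, nonconstant density with $f(0)>0$ (Theorem 6).

For convolution operators, criteria of this kind go back to Shapiro's use of Wiener's theorem [18]. We argue by rescaling and compactness, as in Simon's proof of the Schauder estimates [19] and in the method of limit operators [17]. Our constants are therefore not explicit. In the interior of $J$ the limit operators are convolutions. At an end point they are signed sums of products of noncommuting Markov operators, to which neither the Fourier transform nor the maximum principle applies. The main step, Theorem 1, is a Liouville theorem for these operators. It combines Krein's index formula [15] with Hardy's uniqueness condition for the Stieltjes moment problem [12].

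## 1. Auxiliary results

We treat three cases together:

$$\begin{array}{lll}
J=[0,b],\ b\in\mathbf N, & \varphi^2(x)=x(1-x/b), & X(\theta)=b\sin^2\big(\theta/(2\sqrt b)\big);\\
J=[0,\infty), & \varphi^2(x)=x, & X(\theta)=\theta^2/4;\\
J=[0,\infty), & \varphi^2(x)=x(1+x), & X(\theta)=\sinh^2(\theta/2).
\end{array}$$

If $J$ is unbounded, we put $1/b=0$. We have $|X'|=\varphi\circ X$, and $\Theta(x)=\int_0^xdt/\varphi(t)$ satisfies $X(\Theta(x))=x$. The space $C(J)$ consists of the bounded continuous functions, with the supremum norm $\|\cdot\|$. We write $\tilde f=f\circ X$. This is an even function on $\mathbf R$, periodic if $J$ is compact.

Let $\mathcal S^k$ be the class of $a\in C^\infty(J)$ with $|a^{(j)}|\le C_j(1+\varphi)^{k-j}$ for all $j\ge0$. Let $\kappa_1(x)=x$, $\kappa_2(x)=\sigma^2(x),\dots$ be the cumulants of $\{p_{j1}(x)\}$. We assume:

**(A1)** $\kappa_\nu/\varphi^2\in\mathcal S^{\nu-2}$ for all $\nu\ge2$, and $\inf\sigma^2/\varphi^2>0$.

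**(A2)** $|\kappa_\nu'|\le C^\nu\nu!$ at each finite end point of $J$.

**(A3)** $\sum_j\big(\sqrt{p_{j1}(x)}-\sqrt{p_{j1}(y)}\big)^2\le C|\Theta(x)-\Theta(y)|^2$.

For the binomial, Poisson and negative binomial families these conditions follow from $\sigma^2=\varphi^2$, $\kappa_{\nu+1}=\varphi^2\kappa_\nu'$ and $\sum_j(p_{j1}')^2/p_{j1}=\varphi^{-2}$. On $[0,b]$ they hold whenever $p_{j1}\in C^\infty(J)$ and $\sigma^2>0$ on $(0,b)$. Indeed, the distribution is degenerate at the end points, and $\sigma^2\ge x(1-x)$, with a similar bound at $b$. Moreover $\kappa'_\nu(0)=\sum j^\nu p_{j1}'(0)$, and the nonnegative smooth periodic function $\tilde p_{j1}$ has a Lipschitz square root.

Fix an integer $s\ge0$. Let $S_n(x)$ have the distribution $\{p_{jn}(x)\}$, and let $U$ be an independent sum of $s$ independent variables uniform on $[0,1]$. From now on

$$B_nf(x)=Ef(Y_n(x)),\qquad Y_n(x)=\frac{S_n(x)+U}{n+s/b}\in J. \tag{1.1}$$

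For $s=0$ this is (0.1), and for $s=1$ it is the Kantorovich variant. On $[0,\infty)$, $B_n(F^{(s)})$ is the approximation $D_n^{(s)}F$ to the $s$-th derivative introduced in [10]. The class of operators (1.1) on $[0,b]$ is invariant under $x\mapsto b-x$, so we discuss only the end point $0$.

Constants $C,c>0$ may depend on the family, on $s$, on the form of $L_n$ and on fixed parameters. They do not depend on $f,g,n,N$ or on points of $J$. We write $A\asymp B$ for $cB\le A\le CB$.

For $N\ge1$ put

$$\delta_N(x)=\varphi(x)/N+1/N^2,\qquad \rho(x,y)=\min\{1,|\Theta(x)-\Theta(y)|\}.$$

The formulas for $X$ give $|x-y|\ge c\rho\,(\varphi(x)+\rho)$ with $\rho=\rho(x,y)$, and $|X^{(i)}|\le C^i(1+\tilde\varphi)$ for $i\ge1$. Hence

$$1+N\rho(x,y)\le C\Big(1+\frac{|x-y|}{\delta_N(x)}\Big),\qquad |X^{(i)}|\le C^iN^i\tilde\delta_N . \tag{1.2}$$

Also $\delta_N(y)\asymp\delta_N(x)$ if $|x-y|\le c\delta_N(x)$.

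To obtain pointwise results we use weights of Peetre's type. Fix $\beta\ge0$, let $z\in J$, and put

$$w_N(x)=(1+N\rho(x,z))^\beta,\qquad \|g\|_N=\|g/w_N\|,\qquad \|g\|_{N,m}=\max_{j\le m}\|\delta_N^jg^{(j)}\|_N .$$

All estimates are uniform in $z$. We have $w_N(y)\le w_N(x)(1+N\rho(x,y))^\beta$, and $w_M\le w_N\le(N/M)^\beta w_M$ for $M\le N$. By (1.2) and the chain rule,

$$|\tilde g^{(m)}|\le CN^m\|g\|_{N,m}\,\tilde w_N. \tag{1.3}$$

If $p$ is the Taylor polynomial of $g$ at $x$ of degree $m-1$, then

$$|g(y)-p(y)|\le C\|g\|_{N,m}\,w_N(x)\,t^m(1+t)^\beta,\qquad t=|y-x|/\delta_N(x). \tag{1.4}$$

For $t\le c$ this is Taylor's formula. For $t>c$ one estimates $g(y)$ and $p(y)$ separately.

Let $D=d/dx$. Let $\mathcal D_k$ be the class of operators $\sum_{\nu\le2k}a_\nu D^\nu$ such that $a_\nu\in\mathcal S^\nu$ and $a_\nu$ vanishes to order at least $\nu-k$ at the finite end points. Then $\mathcal D_k\subset\mathcal D_{k+1}$, and $\mathcal D_k\mathcal D_l\subset\mathcal D_{k+l}$ by Leibniz' rule.

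**Lemma 1.** *Let $L_n$ be of the form (0.5) and $1\le N\le\sqrt n$.*

(i) *$E|Y_n(x)-x|^k\le C(N\delta_N(x)/\sqrt n)^k$ for every $k>0$, and $\|L_nf\|_N\le C\|f\|_N$.*

(ii) *The laws of $S_n(x)$ and $S_n(y)$ have total variation distance at most $C\sqrt n\rho(x,y)$. If $\sqrt n\rho(x,y)\le1$, then*
$$|L_nf(x)-L_nf(y)|\le C(\sqrt n\rho(x,y))^{1/2}\,w_{\sqrt n}(x)\|f\|_{\sqrt n}.$$

(iii) *There are $Q_k\in\mathcal D_k$ such that for every $K\ge1$*
$$\Big\|L_ng-\sum_{k<K}n^{-k}Q_kg\Big\|_N\le C(N^2/n)^K\|g\|_{N,2K}.$$
*Products of operators correspond to products of the formal series $\sum n^{-k}Q_k$. The coefficient of $D^{2k}$ in $Q_k$ is $\sum_ia_i(t_i\sigma^2/2)^k/k!$.*

Proof. If $aD^\nu\in\mathcal D_k$, then

$$\delta_N^j|a^{(j)}|\le CN^{2k}\delta_N^\nu\qquad(j\ge0). \tag{1.5}$$

Away from the end points this follows from $\delta_N\asymp(1+\varphi)/N$. Near an end point and for $j\le\nu$, use $\varphi^{2(\mu-k)_+}\le N^{2k}\delta_N^\mu$ with $\mu=\nu-j$. For $j>\nu$ use $\delta_N\le C$. Consequently

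$$\|Ag\|_{N,m}\le CN^{2k}\|g\|_{N,m+2k}\qquad(A\in\mathcal D_k). \tag{1.6}$$

Expressing moments by cumulants, we obtain from (A1)

$$E(Y_n(x)-x)^\nu=(n+s/b)^{-\nu}\sum_{0\le l\le\nu/2}n^l\varphi^{2l}(x)c_{\nu l}(x),\qquad c_{\nu l}\in\mathcal S^{\nu-2l}. \tag{1.7}$$

Here $\varphi^{2l}c_{2l,l}=(2l)!\,(\sigma^2/2)^l/l!$. Since $\varphi^{2l}c_{\nu l}D^\nu\in\mathcal D_{\nu-l}$, the $l$-th term in (1.7) is $O((N^2/n)^{\nu-l}\delta_N^\nu)$. This proves the moment bound for even $k$, and hence for all $k$. The second part of (i) follows from (1.2).

The squared Hellinger distance is subadditive on product measures, so (A3) gives the first part of (ii). For the second part apply Cauchy's inequality to the outermost factor of each product in (0.5), and use (i).

To prove (iii) for $B_n$, insert $y=Y_n(x)$ and $m=2K$ in (1.4) and use (i). Then expand (1.7) in powers of $1/n$. By (1.5) the terms of order $n^{-K}$ and higher belong to the remainder. This gives (iii) with operators $A_k\in\mathcal D_k$ whose leading coefficients are $(\sigma^2/2)^k/k!$. For products we use induction. We apply a further factor to the remainder by means of (i), and to $Q_kg$ by means of its expansion with $K-k$ terms and (1.6). ∎

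Thus $L_n$ has order $r$ exactly when $Q_0=I$, $Q_1=\dots=Q_{r-1}=0$ and $\Phi^{(r)}(0)\ne0$. In this case $\Phi$ has a zero of exact order $r$ at $0$. **From now on $L_n$ has order $r$, and $Q=Q_r$.**

Let $A=\sum a_\nu D^\nu\in\mathcal D_k$. In the variable $\xi=N^2x$ the operator $N^{-2k}A$ tends, as $N\to\infty$, to

$$A^0=\sum_{\nu=k}^{2k}\gamma_\nu\,\xi^{\nu-k}(d/d\xi)^\nu,\qquad\gamma_\nu=\lim_{x\to0}a_\nu(x)/x^{\nu-k}.$$

The map $A\mapsto A^0$ respects products. The *indicial polynomial* $q$ of $L_n$ at $0$ is defined by

$$Q^0\xi^\lambda=q(\lambda)\xi^{\lambda-r}.$$

It has degree $2r$. For compact $J$ there is a second indicial polynomial at $b$.

We shall rescale by $x=X(\theta^*+y/N)$, where $N\to\infty$ and $\theta^*\in\Theta(J)$ may vary with $N$. There are two situations.

**(I)** The distance of $\theta^*$ from the end points of $\Theta(J)$, multiplied by $N$, tends to infinity, and $(\sigma^2/\varphi^2)(X(\theta^*))\to v>0$.

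**(E)** $\theta^*=0$. Here $N^2x\to\xi=y^2/4$, and we put $v=\kappa_2'(0)$. We identify functions of $\xi\ge0$ with even functions of $y$.

**Lemma 2.** (i) *In case (I) the coefficients of $N^{-2r}Q$ in the variable $y$ converge locally uniformly to those of a nonzero multiple of $(d/dy)^{2r}$.*

(ii) *Let $N=\sqrt n$. Along convergent sequences of initial points $y$, the transition laws of $B_{dn}$ converge weakly. In case (I) the limit is normal with mean $y$ and variance $v/d$. In case (E) it is the law of $2\sqrt{(Z_{d\xi}+U)/d}$, where $Z_t\ge0$ is independent of $U$ and has the cumulants $t\kappa_\nu'(0)$.*

(iii) *Let $T$ be obtained from (0.5) by replacing each factor by its limit. In case (E), $Tp=\sum_kQ_k^0p$ for every polynomial $p$ in $\xi$.*

Proof. In case (I) put $x^*=X(\theta^*)$ and $\Lambda=N\min\{1,\varphi(x^*)\}$, so that $\Lambda\to\infty$. The variable $N(x-x^*)/\varphi(x^*)$ tends to $y$, locally uniformly with all derivatives. In this variable the $\nu$-th coefficient of $N^{-2r}Q$ is $O(\Lambda^{\nu-2r})$, and the leading coefficient is given by Lemma 1. This proves (i).

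The cumulants of order $\nu\ge3$ of $(S_n(x)-nx)/(\sqrt n\varphi(x))$ are $O(\Lambda^{2-\nu})$. This gives (ii) in case (I). In case (E) the cumulants $dn\kappa_\nu(x)$ of $S_{dn}(x)$ tend to $d\xi\kappa'_\nu(0)$. By (A2) these determine a distribution, so the method of moments applies.

Finally multiply (1.7), with $dn$ in place of $n$, by $n^\nu$, put $x=\xi/n$, and let $n\to\infty$. It follows that the limit of $B_{dn}$ acts on polynomials as $\sum d^{-k}A_k^0$. This implies (iii). ∎

Fix an even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\psi_N(\theta)=N\psi(N\theta)$, and define $V_Nf\in C(J)$ by $\widetilde{V_Nf}=\psi_N*\tilde f$.

For $n\ge4$ let $M$ run through the numbers $2^{-k}\sqrt n\ge1$, $k\ge0$. Then $f=\sum_Mf_M$, where

$$f_{\sqrt n}=f-V_{\sqrt n/2}f,\qquad f_M=V_Mf-V_{M/2}f\quad(2\le M<\sqrt n),\qquad f_M=V_Mf\quad(M<2).$$

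The following inequality of Bernstein–Markov type applies to all pieces except $f_{\sqrt n}$.

**Lemma 3.** *If $g\in C(J)$ and the spectrum of $\tilde g$ lies in $[-N,N]$, $N\ge1$, then $\|g\|_{N,m}\le C\|g\|_N$.*

Proof. Let $x=X(\theta)$. From $\tilde g=\psi_{2N}*\tilde g$ we get $|\tilde g(\theta+\zeta/N)|\le C\|g\|_Nw_N(x)$ for complex $|\zeta|<1$. By its symmetries, $\tilde g$ is a holomorphic function of $X$ on the strip $|\operatorname{Im}\theta|<1$.

The maps $\zeta\mapsto(X(\theta+\zeta/N)-x)/\delta_N(x)$ form a normal family by (1.2). This family has no constant limit, since $|X'|/N+|X''|/N^2\ge c\tilde\delta_N$. Hence the images of the unit disc contain a fixed disc about $0$. Cauchy's estimates finish the proof. ∎

## 2. A Tauberian theorem for combinations of iterates

We begin with the limit operators $T$ of Lemma 2. In case (E), "polynomial" means polynomial in $\xi$.

**Theorem 1.** *Suppose that $\Phi$ has no positive zero. If $F$ is continuous and of polynomial growth, and $F-TF$ is a polynomial, then $F$ is a polynomial.*

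We use the following theorem of Krein [15]. Let $k\in L^1(\mathbf R)$, and suppose that $1-\int k(t)e^{i\zeta t}dt$ has no real zero. Then $u\mapsto u-\int_0^\infty k(\cdot-t)u(t)\,dt$ is a Fredholm operator on $C_0[0,\infty)$. Its index, the dimension of the kernel minus the codimension of the range, is minus the winding number of that function as $\zeta$ runs from $-\infty$ to $\infty$.

Proof of Theorem 1. Put $\Phi_v(\zeta)=\Phi(v\zeta^2/2)$. In case (I) the distribution $\Phi_v\hat F$ is supported at $0$. Hence so is $\hat F$, and $F$ is a polynomial. We turn to case (E).

*Step 1: the kernels.* The $i$-th product in $T$ has the form $F\mapsto EF(H_y)$ with a random variable $H_y\ge0$. It has three properties.

(α) $\sup_{y\ge0}Ee^{a|H_y-y|}<\infty$ for some $a>0$.

(β) As $y\to\infty$, $H_y-y$ converges in law to the normal distribution with mean $0$ and variance $vt_i$. We denote its density by $g_i$.

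(γ) The law of $H_y$ is Lipschitz in $y$ for the total variation distance.

These properties are preserved under composition, so it suffices to check them for one factor. There
$$|H_y-y|\le C\big(1+|Z_{d\xi}-d\xi|/\sqrt{1+\xi}\big).$$
By (A2), $\log Ee^{u(Z_t-t)}\le Ctu^2$ for small $|u|$. This gives (α). Property (β) is the central limit theorem for $Z_t$. Property (γ) follows from Lemma 1 (ii) by passing to the limit.

*Step 2: the index.* The even entire function $\Phi_v$ tends to $1$ at both ends of every horizontal strip. Its only real zero is $0$, of order $2r$. Choose $0<\varepsilon<a/2$ so that it has no other zero in $|\operatorname{Im}\zeta|\le\varepsilon$. Let
$$\mathcal X=\{e^{\varepsilon y}u(y):u\in C_0[0,\infty)\},$$
normed by $\|u\|$. We claim that $R=I-T$ is a Fredholm operator of index $r$ on $\mathcal X$.

Transfer $T$ to the operator $\hat Tu=e^{-\varepsilon y}T(e^{\varepsilon\,\cdot}u)$ on $C_0[0,\infty)$. Put
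$$Wu(y)=\int_0^\infty k(y-t)u(t)\,dt,\qquad k(t)=e^{-\varepsilon t}\sum_ia_ig_i(t).$$
Then $1-\int k(t)e^{i\zeta t}dt=\Phi_v(\zeta+i\varepsilon)$. By the argument principle in the strip and the evenness of $\Phi_v$, this function has winding number $-r$. So $I-W$ has index $r$.

By (α), (γ) and Cauchy's inequality, $\hat T$ maps the unit ball to a bounded, uniformly equicontinuous set. The same is true of $W$ and of $K=\hat T-W$. By (α) and (β), $Ku(y)\to0$ as $y\to\infty$, uniformly for $u$ in any such set. Therefore $K^2$ and $KW$ are compact, by the Arzelà–Ascoli theorem.

In particular $I-tK$ is Fredholm for $0\le t\le1$, so $I-K$ has index $0$. The claim follows from
$$(I-K)(I-W)=I-\hat T+KW.$$

*Step 3: polynomials.* Let $\Pi$ be the space of polynomials in $\xi$, and $\Pi_k$ the subspace of degree at most $k$. By Lemma 2 (iii),
$$R\xi^k=-q(k)\xi^{k-r}+\text{terms of lower degree}.$$
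Choose $k_0\ge r$ with $q(k)\ne0$ for $k>k_0$. Then $R:\Pi\to\Pi$ has the same kernel and cokernel as $R:\Pi_{k_0}\to\Pi_{k_0-r}$. Thus $R$ has index $r$ on $\Pi$ as well.

Moreover $\Pi$ is dense in $\mathcal X$. Indeed, let a measure $\mu$ on $[0,\infty)$ with $\int e^{\varepsilon y}d|\mu|<\infty$ annihilate all $y^{2k}$. Its cosine transform is analytic in a strip and has Taylor series zero. Hence $\mu=0$.

*Step 4: comparison.* We now compare the two indices, a familiar device of Fredholm theory. By density the natural map
$$\Pi/R\Pi\to\mathcal X/R\mathcal X$$
is onto. So the cokernel on $\mathcal X$ is not larger than that on $\Pi$, while the kernel is not smaller. As the indices agree, the kernels coincide and the map is bijective.

Our function $F$ lies in $\mathcal X$, and $RF\in\Pi$. Hence $RF=Rp$ for some $p\in\Pi$, and $F-p\in\ker R\subset\Pi$. ∎

The next theorem is the basic estimate of the paper.

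**Theorem 2.** *Suppose that $\Phi$ has no positive zero. Let $\beta\ge0$ and $\alpha>2r+\beta$, and suppose that no zero $\lambda$ of an indicial polynomial satisfies $\alpha-\beta\le2\operatorname{Re}\lambda\le\alpha$. Then for $f\in C(J)$, $n\ge4$ and $z\in J$*

$$[f]:=\max_MM^\alpha\|f_M\|_M\le C\big(n^{\alpha/2}\|L_nf-f\|_{\sqrt n}+\|f\|\big). \tag{2.1}$$

Proof. *Step 1: rescaling.* If (2.1) fails, there is a sequence of triples $(n,z,f)$ with
$$[f]=1,\qquad n^{\alpha/2}\|L_nf-f\|_{\sqrt n}\to0,\qquad\|f\|\to0.$$
Choose $M^*$ and $x^*$ with $(M^*)^\alpha|f_{M^*}(x^*)|\ge w_{M^*}(x^*)/2$. Since $\|f\|\to0$, we have $M^*\to\infty$. We pass to subsequences without further notice. One of two cases occurs.

(A) $\sqrt n/M^*$ is constant. We put $N=\sqrt n$.

(B) $\sqrt n/M^*\to\infty$. We put $N=M^*$.

In both cases $M^*=2^lN$ with $l$ fixed. Either $\theta^*=\Theta(x^*)$ satisfies (I), or, after a reflection if necessary, $N\Theta(x^*)$ converges. In the latter situation we take $\theta^*=0$ and are in case (E). Put
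$$g^\#(y)=\frac{N^\alpha}{w_N(x^*)}\,\tilde g(\theta^*+y/N),$$
$$u_j=(f_{2^jN})^\#,\qquad e_j=(n/N^2)^r(L_nf_{2^jN}-f_{2^jN})^\#,$$
with $u_j=e_j=0$ if $2^jN\notin[1,\sqrt n]$. From $[f]=1$, Lemma 3 and (1.3) we get

$$|u_j^{(k)}(y)|\le C2^{jk}\begin{cases}2^{-j\alpha}(1+2^j|y|)^\beta,&j\le0,\\ 2^{-j(\alpha-\beta)}(1+|y|)^\beta,&j\ge0.\end{cases} \tag{2.2}$$

This holds for all $k$ if $2^jN<\sqrt n$, and for $k=0$ if $2^jN=\sqrt n$. Since $\alpha>2r+\beta$, we also have

$$\Big|\sum_je_j(y)\Big|\le o(1)\,(1+|y|)^\beta. \tag{2.3}$$

*Step 2: summable bounds.* Fix an integer $m>\alpha$. Let $\mu$ be a fixed measure on $\mathbf R$ which has finite absolute moments of all orders and annihilates the polynomials of degree less than $m$. We claim that

$$\begin{aligned}|\mu*u_j|+|\mu*e_j|&\le C2^{j(m-\alpha)}(1+|y|)^\beta&&(j<0),\\ |e_j|&\le C2^{j(2r+\beta-\alpha)}(1+|y|)^\beta&&(j\ge0).\end{aligned} \tag{2.4}$$

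The second line follows from Lemma 1 (iii) with $K=r$, and from Lemma 1 (i) for the piece $f_{\sqrt n}$. The bound for $\mu*u_j$ follows from (2.2) and Taylor's formula.

For $\mu*e_j$ put $M=2^jN$ and use Lemma 1 (iii) with $K=m$. By (1.3) and (1.6), the term $n^{-k}Q_kf_M$, $r\le k<m$, contributes at most
$$C(n/N^2)^r(M^2/n)^k\,2^{j(m-\alpha)}(1+|y|)^\beta.$$
The remainder contributes at most $C(n/N^2)^r(M^2/n)^m2^{-j\alpha}(1+|y|)^\beta$. This proves (2.4).

*Step 3: the limit function.* By (2.2) we may assume that $u_j\to F_j$ locally uniformly with all derivatives. The only exception is $j=0$ in case (A).

Put $\mu_j=\psi_{2^j}-\psi_{2^{j-1}}$. In the exceptional case let $\mu_0$ instead be the unit mass at $0$ minus $\psi_{1/2}$. These measures annihilate all polynomials, and eventually $u_j=\mu_j*\sum_ku_k$.

In case (A), (2.3) gives
$$u_0=\sum_k\mu_0*(u_k+e_k)+o(1)$$
locally uniformly. For each $k$ the functions $u_k+e_k=(L_nf_{2^kN})^\#$ are locally equicontinuous by Lemma 1 (ii), and the series is dominated by (2.4). So we may assume that $u_0$, too, converges locally uniformly to a continuous function $F_0$.

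For $j<0$ let $p_j$ be the Taylor polynomial of $F_j$ at $0$ of degree $m-1$. It is even in case (E). Put
$$F=\sum_{j<0}(F_j-p_j)+\sum_{j\ge0}F_j .$$
By (2.2), $F$ is continuous and of polynomial growth, and the first series converges locally uniformly with all derivatives. Dominated convergence and the choice of $x^*$ give

$$F_j=\mu_j*F\quad(\text{for } j\le0 \text{ in case (A), for all } j \text{ in case (B)}),\qquad F_l\not\equiv0. \tag{2.5}$$

In particular $F$ is not a polynomial.

*Step 4: case (A).* By Lemma 2 (ii), $e_j\to TF_j-F_j$ locally uniformly. The required uniform integrability comes from (1.2) and Lemma 1 (i), applied to one factor after another.

Apply the $m$-th difference $\Delta_h^m$ to (2.3), and pass to the limit by (2.4). As $T$ does not raise the degree of $p_j$, we obtain $\Delta_h^m(TF-F)=0$ for all $h$. So $TF-F$ is a polynomial in $y$, and it is even in case (E). By Theorem 1, $F$ is a polynomial. This is a contradiction.

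*Step 5: case (B).* Now $F\in C^{2r}(\mathbf R)$ by (2.2). Lemmas 1 (iii), 2 (i) and 3 give $e_j\to Q^\infty F_j$. Here $Q^\infty$ is a nonzero multiple of $(d/dy)^{2r}$ in case (I), and $Q^\infty=Q^0$ in case (E). As in Step 4,
$$P=\sum_{j<0}Q^\infty(F_j-p_j)+\sum_{j\ge0}Q^\infty F_j$$
is a polynomial in $y$, even in case (E). In case (I) we have $Q^\infty F=P$, so $F$ is a polynomial, which is a contradiction.

In case (E), $F$ solves the Euler equation $Q^0F=P$ for $\xi>0$. Hence $F$ is an even polynomial plus a linear combination of functions $|y|^{2\lambda}(\log|y|)^k$ with $q(\lambda)=0$. Only $\operatorname{Re}\lambda\ge0$ occurs, because $F$ is bounded near $0$.

Fix $y\in\mathbf R$. By (2.5),
$$F_j(2^{-j}y)=\sum_\lambda P_\lambda(j)\,2^{-2\lambda j}\qquad(j\in\mathbf Z)$$
with polynomials $P_\lambda$, where we combine terms with the same value of $2^{-2\lambda}$. By (2.2) this sequence is $O(2^{-j(\alpha-\beta)})$ as $j\to\infty$ and $O(2^{-j\alpha})$ as $j\to-\infty$. A nonzero term must therefore satisfy $\alpha-\beta\le2\operatorname{Re}\lambda\le\alpha$, which is excluded. So all $F_j$ vanish, contrary to (2.5). ∎

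We can now prove the criterion. The choice $d=1$ gives inequalities of type A, and $d>1$ gives inequalities of type B.

**Theorem 3.** *Let $L_n$ have order $r$, let $d\in\mathbf N$, and put $\mathcal E_n=|L_nf-f|+|L_{dn}f-f|$. The following statements are equivalent, the inequalities being required for all $f\in C(J)$ and $n\ge1$.*

(a) *There is no $u>0$ with $\Phi(u)=\Phi(u/d)=0$.*

(b) *For every $\beta\ge0$ and every sufficiently large $m$ there is a constant $C$ such that*
$$|\Delta_h^mf(x)|\le C\Big(\sup_{y\in J}\frac{\mathcal E_n(y)}{(1+\sqrt n\rho(x,y))^\beta}+n^{-\beta}\|f\|\Big)$$
*whenever $|h|\le\delta_{\sqrt n}(x)$ and $x,\,x+mh\in J$.*

(c) $\displaystyle\sup_{k\ge n}\|L_kf-f\|\le C\big(\|\mathcal E_n\|+n^{-r-1/2}\|f\|\big).$

*If they hold, then $\liminf n^r\|\mathcal E_n\|>0$ unless $Qf=0$ in the interior of $J$.*

Thus the last term in (c) is asymptotically negligible for every $f$ outside a space of dimension at most $2r$.

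Proof. Assume (a). With $\zeta=e^{-u}$, the functions
$$\Psi_1(\zeta)=\Phi(u)/(1-\zeta)^r,\qquad \Psi_2(\zeta)=\Phi(u/d)/(1-\zeta)^r$$
are continuous on $[0,1]$, have no common zero, and equal $1$ at $\zeta=0$. Choose real polynomials $P_i$ with $P_i(0)=\frac12$, so close to $\Psi_i/2$ that $P_1\Psi_1+P_2\Psi_2>0$ on $[0,1]$. Define
$$I-L_n'=P_1(B_n)(I-L_n)+P_2(B_n)(I-L_{dn}).$$
Then $L_n'$ is of the form (0.5), has order $r$, and its symbol has no positive zero. Theorem 2 for $L_n'$ and Lemma 1 (i) give, for all admissible $\alpha,\beta$,

$$n^{-\alpha/2}[f]\le C\big(\|\mathcal E_n\|_{\sqrt n}+n^{-\alpha/2}\|f\|\big). \tag{2.6}$$

We may assume $n\ge4$, since (b) and (c) are trivial for bounded $n$.

To prove (b), take $z=x$, a large admissible $\alpha\ge2\beta$, and $m>\alpha$. We have $|h|/\delta_M(x)\le M/\sqrt n$. So (1.4) and Lemma 3 give
$$|\Delta_h^mf_M(x)|\le C(M/\sqrt n)^m\|f_M\|_M.$$
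For $M=\sqrt n$ this follows from (1.2). Summing over $M$ and using (2.6), we obtain (b).

To prove (c), take $\beta=0$ and an admissible $\alpha\in(2r+1,2r+2)$. Put $g=f-f_{\sqrt n}$. For $k\ge n$, Lemmas 1 and 3 give
$$\|L_kf-f-k^{-r}Qg\|\le C\sum_M(M^2/n)^{r+1}\|f_M\|\le Cn^{-\alpha/2}[f].$$
Taking $k=n$, we find

$$\|f-g\|+n^{-r}\|Qg\|\le C\big(\|\mathcal E_n\|+n^{-r-1/2}\|f\|\big). \tag{2.7}$$

Taking general $k\ge n$, we obtain (c). If $n^r\|\mathcal E_n\|\to0$ along a subsequence, then $g\to f$ and $Qg\to0$ by (2.7). So $Qf=0$ in the sense of distributions, and hence classically in the interior.

Conversely, let $\Phi(u)=\Phi(u/d)=0$ with $u>0$. Fix an interior point $x_0$, and put $v=(\sigma^2/\varphi^2)(x_0)$ and $\zeta=\sqrt{2u/v}$. Let $\chi$ be smooth with compact support and $0\le\chi\le\chi(0)=1$. Put
$$f_n(x)=\chi(y/\ell)\cos\zeta y,\qquad y=\sqrt n\,(\Theta(x)-\Theta(x_0)).$$
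Use Lemma 2 (ii) for bounded $y$, and Lemma 1 (i) with $z=x$, $\beta=1$ for large $|y|$. For each fixed $k$ this gives

$$\lim_{\ell\to\infty}\lim_{n\to\infty}\|L_{kn}f_n-f_n\|=|\Phi(u/k)|. \tag{2.8}$$

The limit is zero for $k=1$ and $k=d$, but not for large $k$. So (c) fails. For $h=\tau\varphi(x_0)/\sqrt n$, the same double limit of $\Delta_h^mf_n(x_0)$ is $\operatorname{Re}(e^{i\zeta\tau}-1)^m$. This is nonzero for a suitable $\tau\in(0,1)$, so (b) fails too. ∎

Remarks. 1. The function $\Phi$ has finitely many positive zeros, so (a) holds for all large $d$. For (0.3) we have $\Phi(u)=(1-e^{-u})^r$. For (0.2), $\Phi(u)$ is the error at $t=0$ of Lagrange interpolation of $e^{-tu}$ at the points $1/d_i$. Hence
$$\Phi(u)=\frac{u^re^{-\tau u}}{r!\,d_1\cdots d_r}>0\qquad\text{for some }\tau=\tau(u)\in(0,1).$$
So both methods satisfy (a) with $d=1$. In contrast, $I-L_n=(I-2B_n)(I-B_n)^r$ satisfies (a) with $d=2$ but not with $d=1$.

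2. If $s=0$ and $L_n=B_n$, then (b) holds with $d=1$ and $m=2$. This is a pointwise form of the lower estimate in (0.4). To see it, take $m$ large as above, and let $\varepsilon$ be the right side of (b). Put $t=(y-x)/\delta_{\sqrt n}(x)$, and let $p=\sum_{k<m}c_kt^k$ be the Taylor polynomial of $f-f_{\sqrt n}$ at $x$. By (1.4) and (2.6), $|f-p|\le C\varepsilon(1+|t|)^{m+\beta}$. Hence $|B_np-p|\le C\varepsilon$ for $|t|\le c$.

For large $n$ this forces $|c_k|\le C\varepsilon$ for $k\ge2$. Otherwise, since $B_n$ reproduces linear functions and the moments converge in Lemma 2, a limit operator would fix a polynomial of degree at least $2$. A Gaussian convolution fixes no such polynomial, and in case (E) we have $q(k)=vk(k-1)/2\ne0$. Thus $|\Delta_h^2f(x)|\le C\varepsilon$.

## 3. The exact order of approximation

Let $\omega^k$ be the ordinary modulus of smoothness of order $k$. Let $\omega_\varphi^k(f,t)$ be the supremum of the absolute $k$-th central differences of $f$ at $x$ with step $h\varphi(x)$, over $0<h\le t$ and all $x$ for which the nodes lie in $J$. By [6, Theorem 2.1.1], for small $t$,

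$$\omega_\varphi^k(f,t)\asymp\inf_g\big(\|f-g\|+t^k\|\varphi^kg^{(k)}\|\big), \tag{3.1}$$

where $g^{(k-1)}$ is locally absolutely continuous in the interior of $J$. For $s=0$ put
$$\Omega_r(f,n)=\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}\|f\|,\qquad |g|_r=\|g\|+\|\varphi^{2r}g^{(2r)}\|.$$
For $s\ge1$ add $\omega^r(f,1/n)$ to $\Omega_r(f,n)$, and add $\|g^{(r)}\|$ to $|g|_r$.

The indicial polynomial vanishes at $0,\dots,r-1$. If $s=0$, then $L_ng(0)=g(0)$ for all $g$. In that case all coefficients of $Q$ vanish at $0$, and $q(r)=0$ as well. We remove these zeros and define
$$q^*(\mu)=\frac{q(\mu+r)}{\mu(\mu+1)\cdots(\mu+r)}\quad(s=0),\qquad q^*(\mu)=\frac{q(\mu+r)}{(\mu+1)\cdots(\mu+r)}\quad(s\ge1).$$
Put $g^*=xg^{(r+1)}$ if $s=0$, and $g^*=g^{(r)}$ if $s\ge1$. Testing on powers of $x$ shows that $Q^0g=q^*(xD)g^*$.

**Theorem 4.** *Let $L_n$ have order $r$.*

(i) *$\|L_nf-f\|\le C\,\Omega_r(f,n)$ for all $f\in C(J)$ and $n\ge1$.*

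(ii) *The equivalence*
$$\|L_nf-f\|+n^{-r}\|f\|\asymp\Omega_r(f,n)\qquad(f\in C(J),\ n\ge1) \tag{3.2}$$
*holds if and only if $\Phi$ has no positive zero and, at each finite end point, $q^*$ has no zero on the imaginary axis.*

Proof. Bounded $n$ are trivial, so let $n$ be large. We take $\beta=0$.

*Step 1: two estimates for $Q$.* Let $g\in C^\infty(J)$ and $|g|_r<\infty$. On the set $\{\varphi\ge\tau\}$, for small $\tau>0$, Landau's inequality on intervals of length comparable to $\varphi$ gives

$$\sup|\varphi^\nu g^{(\nu)}|\le\varepsilon\sup|\varphi^{2r}g^{(2r)}|+C_{\varepsilon,\tau}\|g\|\qquad(\nu<2r). \tag{3.3}$$

Integrating towards $0$, we see that $|g^{(\nu)}(x)|/|g|_r$ is $O(x^{r-\nu})$ for $r<\nu\le2r$, is $O(|\log x|)$ for $\nu=r$, and is $O(1)$ for $\nu<r$. The logarithm does no harm. For $s=0$ the coefficient of $D^r$ vanishes at $0$, and for $s\ge1$ the norm contains $\|g^{(r)}\|$. Hence

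$$\|Qg\|\le C|g|_r. \tag{3.4}$$

If no $q^*$ vanishes on the imaginary axis, then conversely

$$|g|_r\le C(\|Qg\|+\|g\|). \tag{3.5}$$

Away from the end points this follows from (3.3), because the leading coefficient of $Q$ is comparable to $\varphi^{2r}$ in absolute value. After multiplication by a cutoff function we may therefore assume that $g$ is supported in $[0,\tau]$, with $\tau$ small.

Let $\Sigma=\sum_{j\le\deg q^*}\|(xD)^jg^*\|$. In the variable $\log x$, the operator $q^*(xD)$ has constant coefficients and no imaginary characteristic root. So $\Sigma\le C\|Q^0g\|$.

The quantity $\Sigma$ controls $\|x^{\nu-r}g^{(\nu)}\|$ for $r<\nu\le2r$, and also for $\nu=r$ if $s\ge1$. If $s=0$, then $|g^{(r)}(x)|\le\Sigma\log(\tau/x)$. In both cases $|g^{(\nu)}|\le C\tau\Sigma$ for $\nu<r$. Thus, without any condition on $q^*$,

$$\|Qg-Q^0g\|\le C\tau\Sigma. \tag{3.6}$$

For small $\tau$ this proves (3.5).

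*Step 2: proof of* (i). Normalize $\Omega_r(f,n)=n^{-r}$. By (3.1) there is $h$ with $\|f-h\|\le Cn^{-r}$ and $\|h\|+\|\varphi^{2r}h^{(2r)}\|\le C$.

For each $M=2^{-k}\sqrt n\ge1$, cover $J$ with bounded overlap by intervals whose images under $\Theta$ have length comparable to $1/M$. Take a subordinate partition of unity $\{\chi_i\}$ with $\|\chi_i\|_{M,2r+2}\le C$. Let $p_i$ be the Taylor polynomial of $h$ of degree $2r-1$ at the midpoint of the $i$-th interval. The integral form of the remainder gives $|h-p_i|\le CM^{-2r}$ within $\Theta$-distance $C/M$ of that interval.

Put $h_M=\sum\chi_ip_i$. Markov's inequality for differences of neighbouring polynomials gives
$$\|h-h_M\|\le CM^{-2r},\qquad\|h_M-h_{M/2}\|_{M,2r+2}\le CM^{-2r},\qquad\|\varphi^{2r}h_M^{(2r)}\|\le C,$$
where $h_{M/2}=0$ if $M<2$.

Let $g=h_{\sqrt n}$. Summing over $M$ and using Lemma 1 (iii), we get
$$\|L_ng-g-n^{-r}Qg\|\le Cn^{-r},\qquad\|g^{(r+1)}\|\le Cn.$$
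If $s\ge1$, it follows that
$$\|g^{(r)}\|\le C\big(n^r\omega^r(g,1/n)+\|g^{(r+1)}\|/n\big)\le C.$$
So $|g|_r\le C$ in all cases, and (3.4) proves (i).

*Step 3: sufficiency in* (ii). By (3.1), $\Omega_r(f,n)\le C(\|f-g\|+n^{-r}|g|_r)$ for smooth $g$. Take $g=f-f_{\sqrt n}$, and apply (3.5) and then (2.7) with $d=1$.

*Step 4: the Boolean sums satisfy the conditions.* For $D_{r,n}$ we have $Q=(-1)^{r-1}A_1^r$, where
$$A_1=\tfrac12\sigma^2D^2+s\big(\tfrac12-x/b\big)D.$$
With $v=\kappa_2'(0)$ we find $A_1^0\xi^\lambda=\frac12\lambda(v(\lambda-1)+s)\xi^{\lambda-1}$. The zeros of $q$ are therefore $j$ and $j+1-s/v$, $0\le j<r$. Hence all zeros of $q^*$ are negative.

*Step 5: necessity in* (ii). By (i) and (3.2),
$$\|L_{kn}f-f\|\le C(\|L_nf-f\|+n^{-r}\|f\|).$$
In view of (2.8), $\Phi$ has no positive zero.

Suppose that $q^*(i\gamma)=0$ with real $\gamma$. Let $\chi\ne0$ be smooth with support in $(-\frac23,-\frac13)$. Define $g=g_n$ by
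$$g^*(x)=x^{i\gamma}\chi(\log x/\log n),\qquad g(x)=0\quad(x\ge n^{-1/3}).$$
Split $g^*$ smoothly into pieces supported where $x\asymp M^{-2}$, with $cn^{1/6}\le M\le Cn^{1/3}$. Integrating from the right, we split $g$ into pieces whose norms $\|\cdot\|_{M,2r+2}$ are $O(M^{-2r})$. In particular $\|g\|\to0$.

We have $(xD)^jg^*=(i\gamma)^jg^*+O(1/\log n)$. So Lemma 1 (iii) and (3.6) give
$$n^r(L_ng-g)=q^*(i\gamma)g^*+o(1)=o(1)$$
uniformly. The same computation for $D_{r,n}$, together with Step 4 and (i), shows that $n^r\Omega_r(g,n)\ge c$. Thus (3.2) fails for the real or the imaginary part of $g$. ∎

**Theorem 5.** *For every $r\ge1$ and $s\ge0$,*
$$\|D_{r,n}f-f\|+n^{-r}\|f\|\asymp\Omega_r(f,n)\qquad(f\in C(J),\ n\ge1).$$
*If $J$ is compact and $s=0$, then*
$$\|D_{r,n}f-f\|\asymp\omega_\varphi^{2r}(f,n^{-1/2})+n^{-r}E_1(f)\qquad(f\in C(J),\ n\ge1).$$

Proof. The first statement follows from Theorem 4 and Step 4 of its proof.

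In the second statement both sides are unchanged when a linear function is added to $f$. So we may assume $f(0)=f(b)=0$, and then $\|f\|\asymp E_1(f)$. It suffices to prove

$$\|h\|\le Cn\|h-B_nh\|\qquad\text{if }h(0)=h(b)=0, \tag{3.7}$$

since $r$ applications of (3.7) give $n^{-r}\|f\|\le C\|(I-B_n)^rf\|$.

Let $u(x)=b\log b-x\log x-(b-x)\log(b-x)$. Then $u''=-\varphi^{-2}$ and $u(0)=u(b)=0$. At an interior node $x=j/n$ we have $\varphi^2(x)\ge1/(2n)$. Put $Y=Y_n(x)-x$. Lemma 1 (i) gives $E|Y|^3\le C\varphi^4(x)/n$. From $\varphi^2(t)\le\varphi^2(x)+|t-x|$ and Cauchy's inequality we obtain
$$u(x)-B_nu(x)\ge E\frac{Y^2}{2(\varphi^2(x)+|Y|)}\ge\frac{(EY^2)^2}{2E[Y^2(\varphi^2(x)+|Y|)]}\ge\frac cn.$$

Let $\gamma>n\|h-B_nh\|/c$. Then the maximum of $\pm h-\gamma u$ over the nodes cannot be attained at an interior node. So $|h|\le\gamma\|u\|$ at the nodes. Hence $\|B_nh\|\le\gamma\|u\|$, and (3.7) follows. ∎

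## 4. MSE for the iterated density estimator

In this section $s=1$, $n'=n+1/b$, and $N$ denotes the sample size. Consider $N$ independent observations with density $f$ on $J$. Let $\hat\pi_j$ be the relative frequency of the cell $[j/n',(j+1)/n')$, and put
$$\hat D_{r,n}(x)=n'\sum_ja_{jn}(x)\hat\pi_j,\qquad a_{jn}=\sum_{i=1}^r\binom ri(-1)^{i-1}B_n^{i-1}p_{jn}.$$
On $[0,\infty)$ this is the estimator of [10, (4.1)]. On $[0,b]$ we have adjusted the cell width so that the cells fill $J$.

**Theorem 6.** *Let $f\in C(J)$ be a nonconstant density with $f(0)>0$. There is an $n_0$ such that for all $n\ge n_0$ and $N\ge1$*
$$\sup_{x\in J}E\big(\hat D_{r,n}(x)-f(x)\big)^2\asymp\Big(\omega_\varphi^{2r}(f,n^{-1/2})+\omega^r(f,1/n)+n^{-r}\Big)^2+\frac nN .$$
*Here $n_0$ and the constants may depend on $f$, but not on $n$ or $N$.*

Proof. The left side is comparable to the maximal squared bias plus the maximal variance.

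*The bias.* We have $E\hat D_{r,n}=D_{r,n}f$. By Theorem 5 it suffices to show that
$$\liminf n^r\|(I-B_n)^rf\|>0.$$
The operator $A=B_n-I$ generates a contraction semigroup. So $\|Ag\|^2\le4\|g\|\,\|A^2g\|$ by [13], and by induction $\|Af\|^r\le C\|f\|^{r-1}\|A^rf\|$. It is therefore enough to treat $r=1$.

Suppose that $n\|B_nf-f\|\to0$ along a subsequence. By Theorem 3,
$$\sigma^2f''+(1-2x/b)f'=0$$
in the interior. By Theorem 5, $\omega^1(f,1/n)=O(1/n)$ along the subsequence, so $f'$ is bounded. But every nonzero solution $f'$ grows like $x^{-1/\kappa_2'(0)}$ at $0$. Thus $f$ is constant, which was excluded.

*The variance.* With $\pi_j=E\hat\pi_j$,
$$N\operatorname{Var}\hat D_{r,n}(x)=n'^2\sum_ja_{jn}(x)^2\pi_j-(D_{r,n}f(x))^2.$$
Since $\sum_j|a_{jn}|\le2^r$ and $\pi_j\le\|f\|/n'$, this is at most $Cn$.

For the lower bound take $x=0$. We have $\sum_ja_{jn}(0)=1$. From $\sum_jjp_{jn}(x)=nx$ and $EY_n(x)\le x+1/n$ we get $\sum_jj|a_{jn}(0)|\le C$. Hence $\sum_{j\le j_0}a_{jn}(0)^2\ge c$ for some fixed $j_0$. For large $n$ and $j\le j_0$ we have $\pi_j\ge f(0)/(2n')$. Therefore $N\operatorname{Var}\hat D_{r,n}(0)\ge cn-C$. ∎

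For these densities and $0<\gamma\le r$, Theorem 6 and the monotonicity of the moduli show exactly when a given rate is attained. Some choice $n=n(N)\ge n_0$ gives the maximal mean square error $O(N^{-2\gamma/(2\gamma+1)})$ if and only if
$$\omega_\varphi^{2r}(f,t)=O(t^{2\gamma})\quad\text{and}\quad\omega^r(f,t)=O(t^\gamma)\qquad(t\to0).$$

## References

[1] J. A. Adell and D. Cárdenas-Morales, Strong converse inequalities for Bernstein polynomials with explicit asymptotic constants, arXiv:2409.03382.

[2] P. L. Butzer, Linear combinations of Bernstein polynomials, *Canad. J. Math.*, **5** (1953), 559–567.

[3] C. Ding and F. Cao, K-functionals and multivariate Bernstein polynomials, *J. Approx. Theory*, **155** (2008), 125–135.

[4] Z. Ditzian, Polynomial approximation and $\omega^r_\varphi(f,t)$ twenty years later, *Surv. Approx. Theory*, **3** (2007), 106–151.

[5] Z. Ditzian and K. G. Ivanov, Strong converse inequalities, *J. Anal. Math.*, **61** (1993), 61–111.

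[6] Z. Ditzian and V. Totik, *Moduli of smoothness*, Springer-Verlag (New York, 1987).

[7] B. R. Draganov, Strong estimates of the weighted simultaneous approximation by the Bernstein and Kantorovich operators and their iterated Boolean sums, *J. Approx. Theory*, **200** (2015), 92–135.

[8] B. R. Draganov, *Simultaneous approximation by the Bernstein operator*, D.Sc. dissertation, Sofia, 2023.

[9] G. Felbecker, Linearkombinationen von iterierten Bernsteinoperatoren, *Manuscripta Math.*, **29** (1979), 229–248.

[10] W. Gawronski and U. Stadtmüller, Linear combinations of iterated generalized Bernstein functions with an application to density estimation, *Acta Sci. Math. (Szeged)*, **47** (1984), 205–221.

[11] H. H. Gonska and X.-L. Zhou, Approximation theorems for the iterated Boolean sums of Bernstein operators, *J. Comput. Appl. Math.*, **53** (1994), 21–31.

[12] G. H. Hardy, On Stieltjes' "problème des moments", *Messenger of Math.*, **46** (1917), 175–182.

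[13] R. R. Kallman and G.-C. Rota, On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$, in: *Inequalities II*, Academic Press (New York, 1970), 187–192.

[14] H.-B. Knoop and X.-L. Zhou, The lower estimate for linear positive operators (II), *Results Math.*, **25** (1994), 315–330.

[15] M. G. Krein, Integral equations on a half-line with kernel depending upon the difference of the arguments, *Amer. Math. Soc. Transl.* (2), **22** (1962), 163–288.

[16] C. A. Micchelli, The saturation class and iterates of the Bernstein polynomials, *J. Approx. Theory*, **8** (1973), 1–18.

[17] V. Rabinovich, S. Roch and B. Silbermann, *Limit operators and their applications in operator theory*, Birkhäuser (Basel, 2004).

[18] H. S. Shapiro, A Tauberian theorem related to approximation theory, *Acta Math.*, **120** (1968), 279–292.

[19] L. Simon, Schauder estimates by scaling, *Calc. Var. Partial Differential Equations*, **5** (1997), 391–403.

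[20] V. Totik, Approximation by Bernstein polynomials, *Amer. J. Math.*, **116** (1994), 995–1018.

[21] L. Xie, The lower estimate for the linear combinations of Bernstein–Kantorovich operators, *J. Approx. Theory*, **162** (2010), 1150–1159.
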